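# Bandits with Nothing but Confounded Data: The Minimax Price of Unrecorded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which the deployed policy may use all $d$ covariates, but only $L$ of them are ever recorded, together with the action and the reward. All of the learner's data is then partially observable, and it is confounded by the learner's own policy. We prove that, for $K$ arms, a stacked parameter in the unit ball and a large enough horizon $T$, the minimax regret is $(d-L+\sqrt L)\sqrt{KT}$ up to logarithmic factors. The context distribution is unknown and may be arbitrarily ill-conditioned, and the learner never sees a complete context. Thus $\sqrt d$ covariates can go unrecorded without changing the rate, and beyond that point the regret is proportional to the number omitted. Our algorithm confounds its data on purpose, so that the logged actions reveal the missing second moments.

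## 1 Introduction

Decision systems in medicine, lending and recommendation often use information that they do not keep. If a covariate influences both the action and the reward and is then dropped from the record, the record is confounded.

Tennenholtz et al. (2021) studied such records for linear contextual bandits, with $L$ of the $d$ covariates visible. They showed that a confounded log imposes linear constraints on the reward parameters. The coefficients of these constraints depend on the hidden covariates and cannot be read from the log. Their remedy is an online phase in which complete contexts are observed and the behavior policy can be queried.

The reason for dropping a covariate usually persists when learning moves online. We therefore ask whether complete contexts are needed at all. Our answer rests on one observation: **a learner that chooses how its data is confounded can recover the entire constraint from the confounded log.** Two examples illustrate the setting.

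**Clinical Decision Support.** A dosing rule runs at the bedside and may consult a patient's socioeconomic circumstances. The registry used to improve the rule holds only clinical variables, doses and outcomes. Once the rule starts using the protected variables, it confounds the registry.

**On-Device Recommendation.** A server sends a policy to a phone, which evaluates it on locally stored features. The server sees a few public features, the item served and the response.

Our main contribution is to determine the minimax regret of this problem, measured against the best policy that uses all covariates. For $d\ge3$ and $T\ge d^4K^6$ it is

$$\widetilde\Theta\Big(\big(d-L+\sqrt L\big)\sqrt{KT}\Big).$$

The upper bound (Theorem 2) holds for every $d$ and $T$. It requires no offline data, side channel, knowledge of the context distribution or eigenvalue condition. The lower bound (Theorem 3) holds even when the context distribution is known. When $d-L\le\sqrt d$, the rate is the fully observed rate $\sqrt{dKT}$. When only actions and rewards are recorded, it is $d\sqrt{KT}$. To our knowledge, no $\sqrt T$ bound was known for this problem with an unknown context distribution.

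The difficulty is that the action must both earn reward and carry information about the hidden covariates. Altering it is cheap only on contexts where two arms are nearly tied. Those contexts may be rare, and the log does not say in which rounds they occurred.

## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_V^2=v^\top Vv$, and $\preceq$ for the semidefinite order. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $\iota=\log T$. The letters $c,c_0,c_1,c_2$ denote sufficiently large absolute constants. We set

$$h=d-L,\qquad k=h+\sqrt L,$$

so that $k\ge1$, $h\le k$ and $L\le d\le k^2$.

**Setup.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$. A context is $x=(x^{\mathrm o},x^{\mathrm h})$, with visible part $x^{\mathrm o}\in\mathbb R^L$ and hidden part $x^{\mathrm h}\in\mathbb R^h$. There are $K\ge2$ arms, whose unknown parameters satisfy $\sum_a\|w_a^*\|^2\le1$. Round $t$ proceeds as follows.

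1. Using its log and its own randomness, the learner deploys a measurable policy $\pi_t(a\mid x)$.
2. A context $x_t$ is drawn independently from an unknown distribution $P$ on $\mathcal X$, and $a_t\sim\pi_t(\cdot\mid x_t)$.
3. The reward is $r_t=\langle x_t,w^*_{a_t}\rangle+\eta_t$. The noise is drawn from a centered 1-subgaussian law that may depend on $(x_t,a_t)$.
4. Only $(x_t^{\mathrm o},a_t,r_t)$ is added to the log.

The regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\langle x_t,w_a^*\rangle-\langle x_t,w^*_{a_t}\rangle\Big).$$

For the upper bound we assume $T\ge Kk^2$, since otherwise the regret is at most $2T\le2k\sqrt{KT}$. In particular $K,d\le T$.

Every concentration inequality is applied with failure probability $T^{-10}$. Each statement below uses $\widetilde O(K)$ such inequalities in total, and so holds with probability $1-\widetilde O(T^{-9})$. We abbreviate this to "w.h.p."

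## 3 From Designed Confounding to Linear Constraints

### 3.1 Probing Policies

A *score* is a function $f:\mathcal X\times[K]\to[-1,1]$, which represents the current reward estimate. Let $\hat a(x)$ be the arm with the highest score and $\mathrm{riv}_a(x)$ the highest-scoring arm other than $a$. Ties go to the smallest index. Define the estimated gap and the margin by

$$g_a(x)=f(x,\hat a(x))-f(x,a),\qquad \mathrm{mar}_a(x)=|f(x,a)-f(x,\mathrm{riv}_a(x))|.$$

A *plan* is a family of functions $q_a(x)\ge0$ with $\sum_aq_a(x)\le1$. Given signals $\psi_a(x)\in[-1,1]$, the *probing policy* $\pi^{q,\psi}$ selects arm $a$ with probability $q_a(x)$. It then plays $a$ with probability $(1+\psi_a(x))/2$, and plays $\mathrm{riv}_a(x)$ otherwise. If no arm is selected, it plays $\hat a(x)$. Thus

$$\pi^{q,\psi}(a\mid x)=\pi^{q,0}(a\mid x)+\tfrac12q_a\psi_a-\tfrac12\sum_{b:\,\mathrm{riv}_b(x)=a}q_b\psi_b\ \le\ 2\pi^{q,0}(a\mid x).\tag{1}$$

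The estimated gap of the arm played is at most the margin of the arm selected.

Weights $\rho_a$ are *admissible* for $q$ if $\rho_a\ge\max\{1/K,\ 2\,\mathbb E_x\pi^{q,0}(a\mid x)\}$. Admissible weights summing to 5 can be found in $O(K\iota)$ rounds (Lemma 1). They define two measures,

$$d\mu_a=\frac{q_a(x)}{\rho_a}\,dP,\qquad d\nu_a=\frac{2\pi^{q,0}(a\mid x)}{\rho_a}\,dP,$$

with $\mu_a\le\nu_a$ and $\nu_a(\mathcal X)\le1$. The signal for arm $a$ comes from $\mu_a$. The noise comes from $\nu_a$, which may be much larger.

### 3.2 Reading the Constraints from the Log

A *code for* $S\subseteq\mathcal X$ consists of a random seed $s$, a signal $\psi(x,s)\in[-1,1]$ and a decoder $\tilde x=\tilde x(x^{\mathrm o},s)\in\mathbb R^d$, such that for all $x$,

$$\mathbb E_s\,\tilde x=0,\qquad \mathbb E_s[\psi\,\tilde x]=\mathbf 1_S(x)\,x.$$

The learner draws the seed, so it can compute $\tilde x$ from the log.

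Our seeds are pairs $(\xi,\zeta)$. Here $\xi$ is a uniform sign, and $\zeta$ is independent and uniform on the sphere of radius $\sqrt h$ in $\mathbb R^h$. Let $\kappa=\mathbb E|\zeta_1|$, which is at least $1/\sqrt3$ (Appendix G). Rotation invariance gives

$$\mathbb E\big[\|y\|\,\mathrm{sign}\langle\zeta,y\rangle\,\zeta\big]=\kappa y.\tag{2}$$

For example, the *plain code* for $\mathcal X$ is

$$\psi=\tfrac12\big(\xi+\|x^{\mathrm h}\|\,\mathrm{sign}\langle\zeta,x^{\mathrm h}\rangle\big),\qquad \tilde x=2\big(\xi x^{\mathrm o},\ \zeta/\kappa\big).$$

If $L=0$ or $h=0$, the empty block is omitted throughout.

Suppose each arm $a$ has a code for a set $S_a$. A *batch of size $m$* consists of $2n$ probing rounds, where $n=Km$. Seeds are independent across rounds and arms. In the first $n$ rounds, arm $a$ uses the signal $\psi_a(x,s)$. In the last $n$ rounds it uses $\psi_a(x,s)\psi_a(x,s')$, where the two seeds are independent and have decoders $\tilde x$ and $\tilde x'$. The learner computes

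$$\hat b_a=\frac{2}{n\rho_a}\sum_{t\le n}\mathbf 1\{a_t=a\}\,r_t\,\tilde x_t,\qquad \hat C_a=\frac{2}{n\rho_a}\sum_{t>n}\mathbf 1\{a_t=a\}\,\tilde x_t\tilde x_t'^{\top}.$$

**Proposition 1 (Designed Confounding Reveals the Constraint).** *Let $C_a=\int_{S_a}xx^\top d\mu_a$. Then $\mathbb E\hat C_a=C_a$ and $\mathbb E\hat b_a=C_aw_a^*$.*

The proof is in Appendix B. The matrix $C_a$ includes the cross-moment of visible and hidden covariates. This is the kind of quantity for which Tennenholtz et al. need complete contexts.

## 4 Linear Regression with Unrecorded Covariates

The matrix $C_a$ may be nearly singular, in which case the noise of the plain code overwhelms its small eigenvalues. Algorithm 1 therefore whitens the contexts gradually, discarding a small set of high-leverage contexts at each step.

Each step uses the *whitened code* of Lemma 3. Its decoder has squared norm $O(k)$, both before and after whitening. This is why $k=h+\sqrt L$ plays the role of the dimension.

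---

**Algorithm 1: Certified Regression** (all arms share the same rounds; the arm index is suppressed)

1. **Input:** a score $f$, a plan $q$, a mass $\beta$ and an accuracy $\gamma$.
2. Set $J=\lceil c_0\iota\rceil$, $\beta_0=\beta/(35J)$ and $m=\lceil c_1\iota k^2(k+\gamma^{-2})/\beta_0^2\rceil$.
3. Compute $\rho$ by Lemma 1. Set $M_0=I$, $S_{-1}=\mathcal X$ and $w_0=0$.
4. **First pass.** For $j=0,\dots,J-1$:
   - Apply Lemma 3 to $(S_{j-1},M_j,\beta_0)$, obtaining $S_j$, $U_j$, $V_j$ and a code for $S_j$.
   - Run a batch of size $m$ with this code, obtaining $\hat C_j$.
   - Set $M_{j+1}=\frac12(\hat C_j+\hat C_j^\top)+\frac1{32}M_j$.
5. **Second pass.** For $j=0,\dots,J-1$:
   - Run a fresh batch of size $m$ with the code for $S_j$, obtaining $\hat b_j$ and $\hat C_j'$.
   - Set $w_{j+1}=w_j+M_{j+1}^{-1}(\hat b_j-\hat C_j'w_j)$.
6. **Output:** $\hat w=w_J$ and $S=\{x\in S_{J-1}:\mathrm{rad}(x)\le\gamma\}$, where $\mathrm{rad}$ is the computable radius in Equation (6).

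---

If a matrix fails to be positive definite or invertible when required, we replace it by $I$. W.h.p. this never happens.

**Theorem 1.** *Let $\beta,\gamma\in[T^{-3},1]$. Algorithm 1 uses a deterministic number $\widetilde O\big(Kk^2(k+\gamma^{-2})/\beta^2\big)$ of rounds, all with probing policies of plan $q$. Moreover:*

1. *W.h.p., $\ \mathbb E_{x\sim P}\sum_aq_a(x)\mathbf 1\{x\notin S_a\}\le\beta$.*
2. *For each fixed $x$, w.h.p., $|\langle x,\hat w_a-w^*_a\rangle|\le\gamma$ for every $a$ with $x\in S_a$.*

The proof is in Appendix D. Whitening accounts for the $k^3$ term and regression for the $k^2/\gamma^2$ term. Whitening is therefore the bottleneck when $\gamma>k^{-1/2}$.

## 5 Minimizing Regret with Only Confounded Data

Algorithm 2 works in epochs, each with a target accuracy $\varepsilon$. For every dyadic $\gamma\ge\varepsilon$, it estimates to within $\gamma$ all arms whose margin is $O(\gamma)$. It is allowed to fail on contexts of total mass $O(\varepsilon/\gamma)$.

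Let $H=\sum_{i\le K}1/i$. Functions of $x$ are stored through the matrices that define them, and are evaluated by the deployed policy.

---

**Algorithm 2: Self-Deconfounding**

**Subroutine** $\mathrm{Level}(f,\gamma,\varepsilon)$:

1. Set $\mathcal U(x)=\{a:\mathrm{mar}_a(x)\le32\gamma\}$, $F\equiv0$, $\varphi=H$ and $p=\varepsilon(1+k\gamma^2)/\gamma$.
2. While $\varphi>p$:
   - Run Algorithm 1 with $q(x)$ uniform on $\mathcal U(x)$ (zero if $\mathcal U(x)$ is empty), mass $\beta=\varphi/(2H)$ and accuracy $\gamma$.
   - For each $a\in\mathcal U(x)$ with $x\in S_a$, set $F(x,a)=\langle x,\hat w_a\rangle$ and delete $a$ from $\mathcal U(x)$.
   - Multiply $\varphi$ by $1-1/(2H)$.
3. If $k\gamma^2>1$, run the ridge step of Lemma 4 with $\lambda=\gamma\varepsilon$. Set $F(x,a)=\langle x,\hat w_a\rangle$ for the remaining $a\in\mathcal U(x)$.
4. Return $F$.

**Main loop.** Set $f\equiv0$, $\gamma_i=2^{-i}$ and $\ell^*=\lfloor\frac12\log_2(T/(Kk^2))\rfloor$. For $\ell=1,\dots,\ell^*$:

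1. Compute $F_i=\mathrm{Level}(f,\gamma_i,2^{-\ell})$ for $i=1,\dots,\ell$.
2. For each $(x,a)$, set $v_0=0$, and let $v_i$ be the projection of $F_i(x,a)$ onto $[v_{i-1}-3\gamma_i,\ v_{i-1}+3\gamma_i]$.
3. Let $i(x,a)$ be the largest $i\in\{0,\dots,\ell\}$ with $\mathrm{mar}_a(x)\le32\gamma_i$. The new score $f(x,a)$ is $v_{i(x,a)}$, clipped to $[-1,1]$.

After the last epoch, play $\hat a(x)$. Stop whenever round $T$ is reached.

---

**Theorem 2.** *For every $P$ and all parameters with $\sum_a\|w_a^*\|^2\le1$, Algorithm 2 satisfies*

$$\mathrm{Regret}(T)\le\widetilde O\Big(\big(d-L+\sqrt L\big)\sqrt{KT}\Big).$$

The proof is in Appendix E. It relies on a balance between two estimators. At fine accuracies, $\gamma\le k^{-1/2}$, Algorithm 1 alone fits the regret budget. At coarse accuracies we stop it early, leaving mass $O(k\gamma\varepsilon)$ unresolved, and finish with ridge regression without whitening. Ridge regression has a slow rate, but it probes only this small remainder. At the chosen stopping point, both parts cost $\widetilde O(Kk^2/\varepsilon)$.

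## 6 The Price of Unrecorded Covariates

The next theorem shows that Theorem 2 is tight in all four parameters, up to logarithmic factors.

**Theorem 3.** *Let $d\ge3$, $0\le L\le d$, $K\ge2$ and $T\ge d^4K^6$. There is a context distribution $P$ such that every learner, even one that knows $P$, suffers*

$$\mathrm{Regret}(T)\gtrsim\big(d-L+\sqrt L\big)\sqrt{KT}$$

*for some parameters with $\sum_a\|w^*_a\|^2\le1$.*

The proof is in Appendix F. It splits the arms into pairs, and each pair competes on its own share of the contexts. The choice between two arms conveys one bit about the $h$ hidden coordinates. As a result, a reward is about $h$ times less informative than it would be with a recorded context.

## 7 Related Work

With complete contexts, the rate $\widetilde O(\sqrt{dKT})$ follows from Auer (2002) and Chu et al. (2011). From them we take the use of independent samples to obtain pointwise confidence bounds.

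The data model, and the view of confounding as a linear constraint, are due to Tennenholtz et al. (2021). They prove a bound of $\widetilde O((1+f_{B1})(d-L)\sqrt{KT})$. It uses infinite offline data, complete online contexts and queries to the behavior policy. The factor $f_{B1}$ grows with inverse eigenvalues and inverse action probabilities.

Hanna et al. (2022) also separate the learner from the agent that sees the context, in a model with a shared parameter. They obtain $\widetilde O(d\sqrt T)$ regret with no context bits when the context distribution is known, and with about $5d$ bits per context when it is unknown. Theorem 2 treats the unknown distribution with no message beyond the log.

Locally private linear contextual bandits have a similar difficulty with rare contexts. Li et al. (2024), Chen and Rakhlin (2025) and Chen et al. (2025) obtain $\sqrt T$ regret in that setting. The latter two have dimension factors $d^{3/2}$ and $d^{5/2}$, respectively. Their users send a designed message that is separate from the action, so its content does not affect the reward. Our first pass is closest to the iterative reweighting of Chen et al. (2025) and to the outlier removal of Dunagan and Vempala (2004).

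Several other ingredients have precedents. Identity (2) underlies the private mean estimator of Duchi et al. (2018). Inverting a matrix through independent estimates appears in Neu and Olkhovskaya (2020). The comparison of estimated and true gaps follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Actions are used for communication in multiplayer bandits (Boursier and Perchet, 2019). Our lower bound combines Assouad's method with a one-bit information bound of the kind developed by Barnes et al. (2020).

## 8 Discussion and Future Work

We have shown that confounded, partially observable data is enough for $\sqrt T$ regret when the learner chooses the behavior policy, and we have identified the optimal rate. Two aspects of the model deserve comment.

**Normalization.** We bound the norm of the stacked parameter, as is standard when the problem is written as a single linear bandit. Tennenholtz et al. bound each $\|w_a^*\|$ separately. If only $\max_a\|w_a^*\|\le1$ is assumed, dividing the rewards by $\sqrt K$ gives regret $\widetilde O(kK\sqrt T)$. The dependence on $d$, $L$ and $T$ remains optimal. We do not know whether the extra $\sqrt K$ is necessary.

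**Privacy.** Our model restricts what is recorded, and it gives no differential privacy guarantee. The analysis shows that an action column can reveal second moments of covariates that were never stored.

**Future Work.** Theorem 3 leaves the rate at short horizons open. Adversarial contexts and reinforcement learning are natural next settings. In the latter, a probing action also changes the future state.

## Appendix A: Overview

Appendix B analyzes a single batch, and Appendix C constructs the whitened code. Appendices D, E and F prove Theorems 1, 2 and 3. Appendix G states the standard inequalities that we use.

## Appendix B: Estimating the Constraints

**Proof of Proposition 1.** Condition on $x_t=x$, multiply the identity in (1) by the decoder $\tilde x$ of arm $a$, and average over the seeds. The first and third terms vanish, because they do not involve the seed of arm $a$ and $\mathbb E_s\tilde x=0$. Hence, in the first half of the batch,

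$$\mathbb E\big[\mathbf 1\{a_t=a\}r_t\tilde x\mid x\big]=\tfrac12q_a(x)\mathbf 1_{S_a}(x)\,x\,\langle x,w_a^*\rangle.$$

In the second half, $\mathbb E[\tilde x\tilde x'^\top]=0$ and $\mathbb E[\psi\psi'\tilde x\tilde x'^\top]=\mathbf 1_{S_a}(x)xx^\top$. The same argument then gives the conditional mean $\frac12q_a(x)\mathbf 1_{S_a}(x)xx^\top$. Integrating over $x$ and multiplying by $2/\rho_a$ proves both claims. ∎

**Lemma 1 (Weights).** *Play $\pi^{q,0}$ for $n_0=\lceil cK\iota\rceil$ rounds, and let $\hat p_a$ be the frequency of arm $a$. The weights $\rho_a=4\hat p_a+1/K$ sum to 5 and are admissible w.h.p.*

*Proof.* Let $p_a=\mathbb E\hat p_a$. By Bernstein's inequality,

$$p_a-\hat p_a\le O\big(\sqrt{p_a\iota/n_0}+\iota/n_0\big)\le\frac{p_a}2+\frac1{4K}.$$

Rearranging gives $2p_a\le\rho_a$. ∎

From now on we fix an arm, drop its index, and assume that the weights are admissible. For a matrix $U$ and $V\succ0$, call a code *$(U,V)$-regular* if the following hold with absolute constants.

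- **(R1)** $\|\tilde x\|^2\lesssim k$ and $\|U\tilde x\|^2\lesssim k$, for all $x$ and $s$.
- **(R2)** $\mathbb E_s[\tilde x\tilde x^\top]\preceq O(1)I$, for all $x$.
- **(R3)** The matrix $\Gamma=\int\mathbb E_s[U\tilde x\tilde x^\top U^\top]\,d\nu$ satisfies $\Gamma\preceq O(1)I$ and $\Gamma\preceq O(1)V$.

The plain code is $(I,I)$-regular, since $\|\tilde x\|^2\le4+12h$ and $\mathbb E_s[\tilde x\tilde x^\top]\preceq12I$.

**Lemma 2 (Concentration).** *Suppose the code is $(U,V)$-regular, $V\succeq\sigma I$ with $0<\sigma\le1$, and $m\ge k^2\iota/\sigma$. Fix $\alpha,w\in\mathbb R^d$ with $\|w\|\le1$. Then w.h.p.*

$$\|U(\hat C-C)U^\top\|\lesssim\sqrt{k\iota/m},\tag{3}$$

$$|\alpha^\top U(\hat b-Cw^*)|+|\alpha^\top U(\hat C-C)w|\lesssim\|\alpha\|_V\sqrt{\iota/m}.\tag{4}$$

*Proof.* By the inequality in (1), every nonnegative function $Y$ of the context and the seeds satisfies

$$\mathbb E[\mathbf 1\{a_t=a\}Y]\le\rho\int\mathbb E_sY\,d\nu.$$

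We also have $n\rho\ge m$.

For (3), the summands are $Z_t=\frac2{n\rho}\mathbf 1\{a_t=a\}(U\tilde x_t)(U\tilde x'_t)^\top$. By (R1), $\|Z_t\|\lesssim k/m$. Both $\sum_t\mathbb EZ_tZ_t^\top$ and $\sum_t\mathbb EZ_t^\top Z_t$ are at most $O(k/m)\Gamma\preceq O(k/m)I$. Matrix Bernstein bounds the deviation by $O(\sqrt{k\iota/m}+k\iota/m)$. The first term dominates because $m\ge k\iota$.

For (4), the summands of $\alpha^\top U\hat Cw$ are bounded by $O(k\|\alpha\|/m)$. The two seeds are independent, so by (R2) and (R3) the second moments sum to at most

$$\frac4{n\rho}\int\mathbb E_s\langle\alpha,U\tilde x\rangle^2\;\mathbb E_{s'}\langle w,\tilde x'\rangle^2\,d\nu\ \lesssim\ \frac{\|\alpha\|_V^2}m.$$

For $\alpha^\top U\hat b$, the reward replaces the factor $\langle w,\tilde x'\rangle$. Its conditional $j$-th absolute moments are at most $j!\,O(1)^j$. Bernstein's moment condition therefore holds with the same variance and scale, up to constants.

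Both deviations are thus $O(\|\alpha\|_V\sqrt{\iota/m}+k\|\alpha\|\iota/m)$. The first term dominates because $\|\alpha\|\le\|\alpha\|_V/\sqrt\sigma$ and $m\ge k^2\iota/\sigma$. ∎

## Appendix C: The Whitened Code

**Lemma 3.** *Let $S^-\subseteq\mathcal X$, $M\succ0$, $\beta_0>0$ and $m\ge ck^2\iota$. Using $Km$ rounds of $\pi^{q,0}$, the learner can construct a set $S\subseteq S^-$, a code for $S$, and matrices $U,V$ with*

$$UMU^\top=\frac{\beta_0}kI,\qquad V\succeq\frac1kI.$$

*W.h.p., $\operatorname{tr}V\le6k$ and the code is $(U,V)$-regular. On the same event, $\int_{S^-}xx^\top d\mu\preceq M$ implies $\mu(S^-\setminus S)\le6\beta_0$.*

*Proof.* Let $U$ be $\sqrt{\beta_0/k}$ times the inverse of the lower triangular Cholesky factor of $M$, and write $u=Ux=(u^{\mathrm o},u^{\mathrm h})$. Since $U$ is lower triangular, $u^{\mathrm o}$ depends only on $x^{\mathrm o}$. Also $U(0,v)=(0,U_{22}v)$, where $U_{22}$ is the lower right $h\times h$ block.

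*Step 1: the visible noise.* Put

$$N_0=\int\mathbf 1\{\|u^{\mathrm o}\|^2\le k\}\,u^{\mathrm o}u^{\mathrm o\top}d\nu,$$

so that $\operatorname{tr}N_0\le k$. From $n=Km$ rounds of $\pi^{q,0}$, form the unbiased estimate

$$\hat N=\frac2{n\rho}\sum_t\mathbf 1\{a_t=a,\ \|u_t^{\mathrm o}\|^2\le k\}\,u_t^{\mathrm o}u_t^{\mathrm o\top}.$$

Conjugate the summands by $(N_0+I/k)^{-1/2}$. They are then positive semidefinite with norm at most $2k^2/m$, and their means sum to at most $I$. Their variance parameter is therefore at most $2k^2/m$. Matrix Bernstein gives, w.h.p.,

$$-\tfrac12(N_0+I/k)\preceq\hat N-N_0\preceq\tfrac12(N_0+I/k).$$

Set $N=2\hat N+I/k$ and $V=\operatorname{diag}(N,I_h)$. Then $N\succeq N_0$ and $\operatorname{tr}N\le3k+2L/k\le5k$. Hence $\operatorname{tr}V\le6k$.

*Step 2: the set.* Let

$$Q=\{x\in\mathcal X:\|u^{\mathrm o}\|_N\le1,\ \|u^{\mathrm h}\|\le1\},\qquad S=S^-\cap Q.$$

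On $Q$ we have $\|u^{\mathrm o}\|^2\le k$, because $N\succeq I/k$. Outside $Q$ we have $\|u\|_V^2>1$. If $\int_{S^-}xx^\top d\mu\preceq M$, Markov's inequality gives

$$\mu(S^-\setminus S)\le\operatorname{tr}(VUMU^\top)\le6\beta_0.$$

*Step 3: the code.* Let $\bar x=\bar x(x^{\mathrm o})$ be the point of least norm in the compact convex set $Q$ whose visible part is $x^{\mathrm o}$. If there is no such point, let $\bar x=0$. In both cases $\bar x\in Q$. Define

$$\Lambda=(I+U_{22}^\top U_{22})^{-1/2},$$

so that $\|\Lambda\|\le1$ and $\|U_{22}\Lambda\|\le1$.

For $x\in S$, put $v=x^{\mathrm h}-\bar x^{\mathrm h}$ and $y=\Lambda^{-1}v/3$. The points $x$ and $\bar x$ lie in $Q$ and have the same visible part. Hence $\|v\|\le2$ and $\|U_{22}v\|\le2$, and so $\|y\|^2=(\|v\|^2+\|U_{22}v\|^2)/9<1$. Define

$$\psi=\tfrac12\mathbf 1_S(x)\big(\xi+\|y\|\,\mathrm{sign}\langle\zeta,y\rangle\big),\qquad \tilde x=2\xi\bar x+\frac6\kappa(0,\Lambda\zeta).$$

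Then $|\psi|\le1$ and $\mathbb E_s\tilde x=0$. By (2), $\mathbb E_s[\psi\tilde x]=\mathbf 1_S(x)(\bar x+(0,v))=\mathbf 1_S(x)x$. So this is a code for $S$.

*Step 4: regularity.* With $\bar u=U\bar x$,

$$U\tilde x=2\xi\bar u+\frac6\kappa(0,U_{22}\Lambda\zeta).$$

Property (R1) follows from $\|\bar x\|\le1$, $\|\bar u\|^2\le k+1$ and $\|\zeta\|^2=h$. Property (R2) follows from $\mathbb E\zeta\zeta^\top=I$.

For (R3), use $\bar u\bar u^\top\preceq2\operatorname{diag}(\bar u^{\mathrm o}\bar u^{\mathrm o\top},I_h)$ to get

$$\Gamma\preceq O(1)\operatorname{diag}(N_1,I_h),\qquad N_1=\int\bar u^{\mathrm o}\bar u^{\mathrm o\top}d\nu.$$

For every $x$, either $\bar u^{\mathrm o}=0$, or $\bar u^{\mathrm o}=u^{\mathrm o}$ and $\|u^{\mathrm o}\|^2\le k$. Therefore $N_1\preceq N_0\preceq N$, which gives $\Gamma\preceq O(1)V$. Finally,

$$\|N_1\|^2\le\operatorname{tr}(N_1^2)\le\operatorname{tr}(NN_1)=\int\|\bar u^{\mathrm o}\|_N^2\,d\nu\le1,$$

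which gives $\Gamma\preceq O(1)I$. ∎

## Appendix D: Proof of Theorem 1

The algorithm uses $O(K\iota+JKm)$ rounds, which is the stated bound. Condition on admissible weights, fix an arm, and let $C_j=\int_{S_j}xx^\top d\mu$.

**First pass.** We show by induction that $\int_{S_{j-1}}xx^\top d\mu\preceq M_j$. For $j=0$ this holds because $\mu(\mathcal X)\le1$.

Assume it holds for $j$. By Lemma 3, the code is $(U_j,V_j)$-regular and $\mu(S_{j-1}\setminus S_j)\le6\beta_0$. Since $m\ge k^3\iota$, Lemma 2 applies with $\sigma=1/k$. The matrix $\sqrt{k/\beta_0}\,U_jM_j^{1/2}$ is orthogonal, so (3) gives

$$\big\|M_j^{-1/2}(\hat C_j-C_j)M_j^{-1/2}\big\|\le O\Big(\frac k{\beta_0}\sqrt{\frac{k\iota}m}\Big)\le\frac1{64}.\tag{5}$$

It follows that $M_{j+1}\succeq C_j+M_j/64$, which completes the induction. This also gives

$$\|M_{j+1}^{-1/2}M_j^{1/2}\|\le8,\qquad \mu(\mathcal X\setminus S_{J-1})\le6J\beta_0.$$

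**Second pass.** Condition on the first pass of all arms. The codes are now fixed, so the batches of the second pass are independent. W.h.p., (5) also holds for every $\hat C'_j$. Put

$$A_j=I-M_{j+1}^{-1}\hat C_j'=M_{j+1}^{-1}\Big(\tfrac1{32}M_j+\tfrac12(\hat C_j+\hat C_j^\top)-\hat C_j'\Big).$$

By (5),

$$\|M_{j+1}^{1/2}A_jM_j^{-1/2}\|\le8\Big(\frac1{32}+\frac2{64}\Big)=\frac12.$$

With $z_j=\hat b_j-\hat C'_jw^*$, the update reads $w_{j+1}-w^*=A_j(w_j-w^*)+M_{j+1}^{-1}z_j$. Unrolling it gives

$$w_J-w^*=-Aw^*+\sum_{j<J}B_jU_jz_j,$$

where $A=A_{J-1}\cdots A_0$ and $B_j=A_{J-1}\cdots A_{j+1}M_{j+1}^{-1}U_j^{-1}$. The learner knows these matrices, and defines

$$\mathrm{rad}(x)=\|A^\top x\|+c_2\sqrt{\iota/m}\,\sum_{j<J}\|B_j^\top x\|_{V_j}.\tag{6}$$

Here $c_2$ is the constant in (4). The constants $c_0$ and $c_1$ are chosen after it.

**Claim 2.** Given the first pass, $B_j$ depends only on batches later than $j$, so it is independent of batch $j$. Moreover $z_j=(\hat b_j-C_jw^*)-(\hat C_j'-C_j)w^*$. For fixed $x$, condition on $B_j$ and apply (4) with $\alpha=B_j^\top x$. Summing over $j$ gives $|\langle x,w_J-w^*\rangle|\le\mathrm{rad}(x)$ w.h.p. This is at most $\gamma$ when $x\in S$.

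**Claim 1.** The contraction bound and the identity $U_j^{-1}U_j^{-\top}=(k/\beta_0)M_j$ give

$$\|M_J^{1/2}A\|\le2^{-J},\qquad \|M_J^{1/2}B_j\|\le8\cdot2^{-(J-1-j)}\sqrt{k/\beta_0}.$$

Since $C_{J-1}\preceq M_J$,

$$\int_{S_{J-1}}\|A^\top x\|^2d\mu\le d\,4^{-J},\qquad \int_{S_{J-1}}\|B_j^\top x\|^2_{V_j}d\mu\le\operatorname{tr}(V_j)\,\|M_J^{1/2}B_j\|^2.$$

The triangle inequality in $L^2$, together with $\operatorname{tr}V_j\le6k$, yields

$$\int_{S_{J-1}}\mathrm{rad}^2\,d\mu\lesssim d\,4^{-J}+\frac{k^2\iota}{m\beta_0}.$$

By the choice of $J$ and $m$, this integral is at most $\beta_0\gamma^2$. Markov's inequality now gives $\mu(\mathcal X\setminus S)\le(6J+1)\beta_0$. Restoring the arm index,

$$\mathbb E_x\sum_aq_a(x)\mathbf 1\{x\notin S_a\}=\sum_a\rho_a\,\mu_a(\mathcal X\setminus S_a)\le5(6J+1)\beta_0\le\beta.\qquad∎$$

## Appendix E: Proof of Theorem 2

In this appendix, $x\sim P$ is a test context independent of the run. The symbol $\Pr$ is taken over both $x$ and the run. The *cost* of a procedure is $\mathbb E\sum_tg_{a_t}(x_t)$, summed over its rounds and computed with its input score.

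### E.1 The Ridge Step

**Lemma 4.** *Fix a score, sets $\mathcal U(x)\subseteq[K]$ and $\lambda\in(0,1]$. There is a procedure that uses $O(K\iota)$ preliminary rounds, followed by $\widetilde O(K(k/\lambda^2+k^2))$ probing rounds with a plan supported on $\mathcal U$. For every $\gamma\ge k^{-1/2}$, its output satisfies*

$$\Pr\big(\exists a\in\mathcal U(x):|\langle x,\hat w_a-w_a^*\rangle|>\gamma\big)\le\frac{15\lambda}{\gamma^2}+\widetilde O(T^{-9}).$$

*Proof.* Apply Lemma 1 to the plan that always selects $\hat a(x)$. It returns weights $\rho_a^0\ge1/K$ that sum to 5. W.h.p., $\rho^0_a$ is at least the probability that $a$ is one of the two highest-scoring arms. Take

$$q_a(x)=\tfrac15\rho_a^0\,\mathbf 1\{a\in\mathcal U(x)\},\qquad \rho_a=3\rho_a^0.$$

An arm outside the top two is played only when it is selected. Hence $2\mathbb E_x\pi^{q,0}(a\mid x)\le2\rho_a^0+\rho_a^0/5\le\rho_a$. So $\rho$ is admissible, and $d\mu_a=\frac1{15}\mathbf 1\{a\in\mathcal U(x)\}\,dP$.

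Use the plain code with $m=\lceil c\iota(k/\lambda^2+k^2)\rceil$ and $J=\lceil c_0\iota\rceil$, and drop the arm index. One batch gives $\hat C$, and we set $M=\hat C+\lambda I$. A further $J$ batches give $(\hat b_j,\hat C_j)$ for $0\le j<J$. Starting from $w_0=0$, set

$$w_{j+1}=w_j+M^{-1}\big(\hat b_j-(\hat C_j+\lambda I)w_j\big),$$

and output $\hat w=w_J$.

By (3), w.h.p. all these matrix estimates are within $\lambda/8$ of $C$. Then $\|M^{-1}\|\le2/\lambda$, and $A_j=M^{-1}(\hat C-\hat C_j)$ has norm at most $1/2$. Let $w^\lambda=(C+\lambda I)^{-1}Cw^*$, which has norm at most 1. We have

$$w_{j+1}-w^\lambda=A_j(w_j-w^\lambda)+M^{-1}\big[(\hat b_j-Cw^*)-(\hat C_j-C)w^\lambda\big].$$

After unrolling, the coefficient of the $j$-th bracket is $A_{J-1}\cdots A_{j+1}M^{-1}$, which is independent of batch $j$. So (4) gives, w.h.p.,

$$|\langle x,\hat w-w^\lambda\rangle|\le2^{-J}+O\big(\lambda^{-1}\sqrt{\iota/m}\big)\le\frac1{2\sqrt k}\le\frac\gamma2.$$

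It remains to bound the bias $w^\lambda-w^*=-\lambda(C+\lambda I)^{-1}w^*$. Since $\lambda^2t/(t+\lambda)^2\le\lambda/4$ for $t\ge0$, we have $\|w^\lambda-w^*\|_C^2\le\lambda\|w^*\|^2/4$. Markov's inequality and a union bound over the arms give

$$P\Big(\exists a\in\mathcal U(x):|\langle x,w_a^\lambda-w_a^*\rangle|>\frac\gamma2\Big)\le\frac{60}{\gamma^2}\sum_a\frac\lambda4\|w_a^*\|^2\le\frac{15\lambda}{\gamma^2}.\qquad∎$$

### E.2 One Level

**Lemma 5.** *Let $T^{-1/2}\le\varepsilon\le\gamma\le1$. For every score $f$, $\mathrm{Level}(f,\gamma,\varepsilon)$ uses a deterministic number $\widetilde O(Kk^2/\varepsilon^2)$ of rounds and has cost $\widetilde O(Kk^2/\varepsilon)$. Its output satisfies*

$$\Pr\big(\exists a:\ \mathrm{mar}_a(x)\le32\gamma\ \text{ and }\ |F(x,a)-\langle x,w_a^*\rangle|>\gamma\big)\lesssim\varepsilon/\gamma.$$

*Proof.* The loop runs $O(\iota^2)$ times, and every call to Algorithm 1 has $\beta\in[T^{-3},1]$.

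*Progress.* Let $H_n=\sum_{i\le n}1/i$ and $\Phi=\mathbb E_xH_{|\mathcal U(x)|}$. Then

$$P(\mathcal U\ne\emptyset)\le\Phi\le H\cdot P(\mathcal U\ne\emptyset).$$

We claim that w.h.p. $\Phi\le\varphi$ throughout. This is true initially. Suppose an iteration reduces $|\mathcal U(x)|$ from $n\ge1$ to $n'$. Then

$$H_n-H_{n'}\ge1-\frac{n'}n=1-\sum_aq_a(x)\mathbf 1\{x\notin S_a\}.$$

By Theorem 1, the new value of $\Phi$ is at most

$$\Phi-P(\mathcal U\ne\emptyset)+\beta\le\Big(1-\frac1H\Big)\varphi+\frac\varphi{2H}.$$

The right side is the new value of $\varphi$, which proves the claim. In particular, $P(\mathcal U\neq\emptyset)\le p$ when the loop ends.

*Length and cost of the loop.* An iteration has $\varphi>p$, so its number of rounds is

$$\widetilde O\Big(\frac{Kk^2(1+k\gamma^2)}{\gamma^2\varphi^2}\Big)\le\widetilde O\Big(\frac{Kk^2}{\varepsilon^2}\Big).$$

Each round has expected estimated gap at most $32\gamma\,P(\mathcal U\ne\emptyset)\le32\gamma\varphi$. The cost of the iteration is therefore

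$$\widetilde O\Big(\frac{Kk^2(1+k\gamma^2)}{\gamma p}\Big)=\widetilde O\Big(\frac{Kk^2}{\varepsilon}\Big).$$

By Theorem 1, w.h.p. every value that the loop assigns at the test context is accurate to within $\gamma$.

*The remainder.* If $k\gamma^2\le1$, the unresolved contexts have mass at most $p\le2\varepsilon/\gamma$, which proves the error bound.

If $k\gamma^2>1$, Lemma 4 with $\lambda=\gamma\varepsilon$ bounds the remaining error probability by $15\varepsilon/\gamma+\widetilde O(T^{-9})$. Its length is

$$\widetilde O\Big(\frac{Kk}{\gamma^2\varepsilon^2}+Kk^2\Big)\le\widetilde O\Big(\frac{Kk^2}{\varepsilon^2}\Big).$$

Each probing round costs at most $32\gamma\min\{p,1\}$, and now $p\le2k\gamma\varepsilon$. The preliminary rounds cost $O(K\iota)$. The total is

$$\widetilde O\Big(\frac{Kk}{\gamma^2\varepsilon^2}\cdot k\gamma^2\varepsilon+Kk^2\Big)=\widetilde O\Big(\frac{Kk^2}\varepsilon\Big).$$

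Finally, the failure events have probability $\widetilde O(T^{-9})$ and the subroutine has $\widetilde O(T^2)$ rounds. These events therefore affect neither the cost bound nor the error bound. ∎

### E.3 Comparing Estimated and True Gaps

Let $\delta_a(x)=\max_b\langle x,w_b^*\rangle-\langle x,w_a^*\rangle$, and let $g^\ell_a$ be the estimated gap after epoch $\ell$.

**Lemma 6.** *There are random functions $e_\ell\ge0$, determined by the first $\ell$ epochs, such that $\mathbb Ee_\ell(x)\lesssim\iota2^{-\ell}$ and*

$$|g_a^\ell(x)-\delta_a(x)|\le\tfrac12\delta_a(x)+e_\ell(x)\qquad\text{for all }x,a.$$

*Proof.* Since $g^0=0$ and $\delta_a\le2$, we may take $e_0=1$. Consider epoch $\ell$, with $\varepsilon=2^{-\ell}$, old score $f$ and new score $f'$. Say that level $i$ *fails at $x$* if the event in Lemma 5 occurs for $F_i$. Set

$$e'(x)=\varepsilon+8\sum_{i=1}^{\ell}\gamma_i\,\mathbf 1\{\text{level }i\text{ fails at }x\}.$$

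By Lemma 5, $\mathbb Ee'(x)\lesssim\iota\varepsilon$. We claim that

$$|f'(x,a)-\langle x,w_a^*\rangle|\le\tfrac1{16}\mathrm{mar}_a(x)+e'(x).\tag{7}$$

Call level $i\le i(x,a)$ *accurate* if $|F_i(x,a)-\langle x,w^*_a\rangle|\le\gamma_i$. The error of $v_0$ is at most $\gamma_0$. As long as the levels are accurate, $|F_i(x,a)-v_{i-1}|\le3\gamma_i$, and so $v_i=F_i(x,a)$.

- If all levels up to $i(x,a)$ are accurate, the error is at most $\gamma_{i(x,a)}\le\max\{\varepsilon,\mathrm{mar}_a(x)/16\}$.
- If level $j$ is the first inaccurate one, it fails at $x$. The error is then at most $\gamma_{j-1}+3\sum_{i\ge j}\gamma_i\le8\gamma_j$.

Clipping does not increase the error, so (7) holds.

For $a\ne b$ we have $\mathrm{mar}_a\le g_a^{\ell-1}+g_b^{\ell-1}$. Indeed, $\mathrm{mar}_a=g_a^{\ell-1}$ if $a\ne\hat a$, and $\mathrm{mar}_a\le g_b^{\ell-1}$ if $a=\hat a$. By (7) and the induction hypothesis,

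$$\big|f'(x,b)-f'(x,a)-(\delta_a-\delta_b)\big|\le\tfrac18(g_a^{\ell-1}+g_b^{\ell-1})+2e'\le\tfrac3{16}(\delta_a+\delta_b)+e_\ell,$$

where $e_\ell=e_{\ell-1}/4+2e'$. The bound is trivial for $a=b$.

Maximizing over $b$ gives $g_a^\ell\le\frac{19}{16}\delta_a+e_\ell$. Taking $b$ to be an optimal arm gives $g_a^\ell\ge\frac{13}{16}\delta_a-e_\ell$. The recursion for $e_\ell$ gives $\mathbb Ee_\ell(x)\lesssim\iota2^{-\ell}$. ∎

### E.4 Summing the Regret

The regret of each round is nonnegative. It therefore suffices to bound the regret of all $\ell^*$ epochs, run to completion, followed by $T$ greedy rounds.

By Lemma 6, $\delta_a\le2g_a^{\ell-1}+2e_{\ell-1}$. By Lemma 5, epoch $\ell$ has cost $\widetilde O(Kk^22^\ell)$ and deterministic length $\widetilde O(Kk^24^\ell)$. Its contexts are independent of $e_{\ell-1}$, so its regret is at most

$$\widetilde O(Kk^22^\ell)+\widetilde O(Kk^24^\ell)\cdot\mathbb Ee_{\ell-1}(x)=\widetilde O(Kk^22^\ell).$$

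The greedy rounds add at most $2T\,\mathbb Ee_{\ell^*}(x)$. Since $2^{\ell^*}$ is within a factor of 2 of $\sqrt{T/(Kk^2)}$,

$$\mathrm{Regret}(T)\le\widetilde O\big(Kk^22^{\ell^*}+T2^{-\ell^*}\big)=\widetilde O\big(k\sqrt{KT}\big).\qquad∎$$

## Appendix F: Proof of Theorem 3

We apply one construction, on $D+2$ coordinates, in two cases.

- **Hidden case** (when $h\ge3$). Take $D=h-2$, use only the hidden coordinates, and set $\theta=1/D$. The visible coordinates are zero.
- **Revealed case.** Take $D=d-2$, use all coordinates, and set $\theta=1$. The whole context is revealed after each round, which can only help the learner.

In each case we prove regret $\gtrsim\sqrt{KTD/\theta}$. This suffices, because $h+\sqrt L\lesssim\max\{h-2,\sqrt{d-2}\}$ for $d\ge3$.

**The instances.** Let $K'=\lfloor K/2\rfloor$ and $v_j=(\cos\frac{2\pi j}{K'},\sin\frac{2\pi j}{K'})$ for $j\in[K']$. Set

$$b=\frac1{2\sqrt K},\qquad G=\frac b{K^2},\qquad \Delta^2=\frac{K'D}{512\,\theta T}.$$

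The assumption on $T$ gives $\Delta\le G/(2D)$.

The context is $x=(v_\omega,y)/\sqrt2$. Here $\omega$ is uniform on $[K']$, and $y$ is independent and uniform on $\{\pm D^{-1/2}\}^D$. We reveal $\omega_t$ after each round. For $\sigma_1,\dots,\sigma_{K'}\in\{\pm1\}^D$, let

$$w^*_{2j-1}=\sqrt2\,(bv_j,\Delta\sigma_j),\qquad w^*_{2j}=\sqrt2\,(bv_j,0).$$

If $K$ is odd, let $w_K^*=0$. Then $\sum_a\|w_a^*\|^2\le\frac12+KD\Delta^2\le1$, and all mean rewards lie in $[-\frac12,\frac12]$. Rewards take the values $\pm1$, so the noise is 1-subgaussian.

Draw $\sigma$ uniformly, and let $\mathcal R$ be the regret averaged over $\sigma$.

**Regret decomposition.** Call a round *off-pair* if $a_t\notin\{2\omega_t-1,2\omega_t\}$, and let $n_{\mathrm{off}}$ be the expected number of such rounds. For $j\ne j'$ we have $1-\langle v_j,v_{j'}\rangle\ge8/K'^2\ge1/K^2$. An off-pair arm therefore has mean at most $b-G+\Delta\sqrt D\le b-G/2$.

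With $Y_t=\Delta\langle\sigma_{\omega_t},y_t\rangle$, the regret of round $t$ is at least

$$\big[(Y_t)_+-\mathbf 1\{a_t=2\omega_t-1\}Y_t\big]+\tfrac G2\,\mathbf 1\{\text{off-pair}\}.\tag{8}$$

The bracket is nonnegative. If $n_{\mathrm{off}}>\theta T$, then $\mathcal R\ge GT/(2D)\ge\Delta T$. We may therefore assume $n_{\mathrm{off}}\le\theta T$.

**Information.** Let $\mathbb P_\sigma$ be the law of the observations together with the learner's randomness. Let $\sigma^{ji}$ be $\sigma$ with entry $(j,i)$ flipped. We claim that

$$\sum_{j,i}\mathbb E_\sigma\,\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^{ji}})\le8\Delta^2\theta T.\tag{9}$$

By the chain rule, only rewards of arm $2j-1$ contribute to the $(j,i)$ term. For two $\pm1$ laws with means in $[-\frac12,\frac12]$, the divergence is at most the squared difference of the means.

In the revealed case, a flip changes the mean by $2\Delta/\sqrt D$. The sum in (9) is then at most $4\Delta^2T$.

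In the hidden case, condition on the past and on $\omega_t$, and put

$$p_j=\mathbb E_y\,\pi_t(2j-1\mid x),\qquad z_j=\mathbb E_y[\pi_t(2j-1\mid x)\,y].$$

Given $a_t=2j-1$, the flip changes the mean reward by $2\Delta|z_{j,i}|/p_j$. Summed over $i$, the contribution of this arm is at most $4\Delta^2\|z_j\|^2/p_j$, and it is zero if $p_j=0$.

The functions $\sqrt D\,y_i$ are orthonormal, so Bessel's inequality gives $\|z_j\|^2\le p_j/D$. We also have $\|z_j\|\le p_j$. Use the first bound for $j=\omega_t$ and the second for all other $j$. The total is at most $4\Delta^2(T/D+n_{\mathrm{off}})$, which proves (9).

**Conclusion.** Let $\bar\sigma$ be the posterior mean of $\sigma$ before round $t$. For a uniform sign whose conditional data densities are $p_+$ and $p_-$, the second moment of the posterior mean is

$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\min\{\mathrm{KL}(p_+\|p_-),\ \mathrm{KL}(p_-\|p_+)\}.$$

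Convexity of the divergence, data processing and (9) give $\sum_j\mathbb E\|\bar\sigma_j\|^2\le8\Delta^2\theta T$.

The bound $\|z_j\|\le D^{-1/2}$ holds in both cases. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1\{a_t=2\omega_t-1\}Y_t\big]\le\frac{\Delta}{K'\sqrt D}\sum_j\mathbb E\|\bar\sigma_j\|\le\Delta\sqrt{\frac{8\Delta^2\theta T}{K'D}}=\frac\Delta8.$$

On the other hand, $\mathbb E(Y_t)_+=\frac12\mathbb E|Y_t|\ge\Delta/(2\sqrt3)>\Delta/4$ by Appendix G. Summing (8) over the rounds gives

$$\mathcal R\ge\frac{\Delta T}8\gtrsim\sqrt{KTD/\theta}.$$

Some $\sigma$ has regret at least $\mathcal R$. ∎

## Appendix G: Useful Results

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Let $Z_t$ be independent real random variables with $\sum_t\mathbb E|Z_t|^j\le\frac{j!}2vR^{j-2}$ for all integers $j\ge2$. With probability at least $1-\delta$,

$$\Big|\sum_t(Z_t-\mathbb EZ_t)\Big|\le\sqrt{2v\log(2/\delta)}+R\log(2/\delta).$$

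**Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1, after centering). Let $Z_t$ be independent square random matrices of size at most $d$, with $\|Z_t\|\le R$. Suppose that $\|\sum_t\mathbb EZ_tZ_t^\top\|\le v$ and $\|\sum_t\mathbb EZ_t^\top Z_t\|\le v$. With probability at least $1-\delta$,

$$\Big\|\sum_t(Z_t-\mathbb EZ_t)\Big\|\le\sqrt{2v\log(2d/\delta)}+\tfrac43R\log(2d/\delta).$$

**A moment comparison.** If $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, then $\mathbb E|Y|\ge1/\sqrt3$. This follows from Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. It applies to $\zeta_1$, whose fourth moment is $3h/(h+2)$, and to $\langle\sigma_j,y\rangle$, whose fourth moment is $3-2/D$.
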